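\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}

\title[Chaos based on sampling without replacement]{A direct proof of the exponential inequality for chaos based on sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hodara and Reynaud-Bouret proved an exponential inequality for a chaos of order 2 whose signs are drawn without replacement. This note derives it from a one-step recursion on moments, which needs only that the signs are exchangeable and add up to zero. The proof uses no coupling and no inequality for independent variables. It gives explicit constants and no logarithmic term.
\end{abstract}

\maketitle

\section{Introduction}

The permutation tests of Fisher \cite{Fisher} and the bootstrap of Efron \cite{Efron} take their critical values from a resampled statistic. To study such a test at a fixed sample size, one needs tail bounds for this statistic given the data. For two samples of equal size, this leads to a quadratic form in random signs of which exactly half are positive. Hodara and Reynaud-Bouret \cite[Theorem 1]{HRB} proved an exponential inequality for this form. They couple the signs with independent ones up to a stopping time and cut the form into four blocks. They then apply Hoeffding's inequality, a union bound and the exponential inequality for Rademacher chaos.

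Other approaches give finer bounds, without the logarithmic term of \cite{HRB}. Adamczak \cite{Adamczak} deduces a Hanson--Wright inequality from convex concentration, which holds for sampling without replacement by results of Talagrand. Sambale and Sinulis \cite{SS} use modified log-Sobolev inequalities, and Zou, Xu, Ding and Han \cite{ZXDH} use decoupling and Gaussian randomization. The simplest argument that we know in the literature is that of Kim, Balakrishnan and Wasserman \cite[Section 6.1]{KBW}. Following D\"umbgen \cite{Dumbgen}, they pair the observations and swap the members of each pair at random. This produces a Rademacher chaos, to which they apply known tail bounds (see Section 2.2).

Each of these proofs rests on another concentration theorem. Here we show that the theorem of \cite{HRB} needs none. We expand the powers of the chaos and bound the coefficients by their absolute values, as Khintchine \cite{Khintchine} and Hanson and Wright \cite{HW} did for independent variables. The main point is that the dependence between the signs costs only a factor 2 in the recursion that controls this expansion (see Section 3.1).

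\section{Notation and main result}

Fix an even integer $n\geq 2$, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be uniformly distributed among the vectors of $\{-1,1\}^n$ such that
\begin{equation}\label{zero}
\varepsilon_1+\dots+\varepsilon_n=0.
\end{equation}
Equivalently, $\{i:\varepsilon_i=1\}$ is a sample of size $n/2$ drawn without replacement from $\{1,\dots,n\}$. Given real numbers $(a_{i,j})_{1\leq i\neq j\leq n}$, not all zero, put
$$Z=\sum_{i\neq j}\varepsilon_i\varepsilon_j a_{i,j},\qquad M=\max_{i\neq j}|a_{i,j}|.$$
The next two subsections give context and are not used in the proof.

\subsection{Bootstrap point of view}

Take $a_{i,j}=g(X_i,X_j)$, where $X_1,\dots,X_n$ are the pooled observations and $g$ is a kernel. The signs split the observations into two random halves, and $Z$ compares the values of $g$ within the halves with its values across them. Theorem \ref{main} below shows that, given the data, the quantile of order $1-\alpha$ of this statistic is at most $8nM\log(2/\alpha)$.

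\subsection{Rademacher chaos}

Let $Z'$ be the same quadratic form evaluated at independent uniform signs, and let $\sigma^2=\sum_{i\neq j}a_{i,j}^2$. Hypercontractivity gives an absolute constant $\kappa$ such that, for all $x>0$,
\begin{equation}\label{rad}
\P(|Z'|\geq \kappa\sigma x)\leq 2e^{-x}
\end{equation}
(see \cite[Corollary 3.2.6]{dlPG}). One can transfer such a bound to $Z$ by stopping as in \cite{HRB}, by pairing as in \cite{KBW}, or by the standard device of conditioning on \eqref{zero}. A complete proof along these lines consists of the transfer and a proof of the independent case. The argument below replaces both parts by a single induction.

\subsection{Main result}

\begin{theo}\label{main}
For all $x>0$,
$$\P(Z\geq 8nMx)\leq 2e^{-x}.$$
In particular, $\P\big(Z\geq cnM(x+\log n)\big)\leq Ce^{-x}$ with $c=8$ and $C=2$.
\end{theo}

The second inequality is \cite[Theorem 1]{HRB}, where $c$ and $C$ are unspecified absolute constants. Changing the sign of the $a_{i,j}$ gives the same bound for the lower tail. Like that theorem, Theorem \ref{main} depends on the coefficients only through $M$. For bounds in terms of their Euclidean norms, which we do not reprove, see \cite[Proposition 1]{HRB} and \cite{Adamczak,KBW,SS,ZXDH}.

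\section{Proof}

\subsection{Mixed moments}

Put $S_0=1$ and, for $k\geq1$,
$$S_k=\sum_{i_1,\dots,i_{2k}=1}^n\big|\E[\varepsilon_{i_1}\cdots\varepsilon_{i_{2k}}]\big|,$$
where the indices need not be distinct.

\begin{proposition}\label{rec}
For every $k\geq 1$, we have $S_k\leq 2(2k-1)\,n\,S_{k-1}$. Consequently $S_k\leq (4n)^k\,k!$.
\end{proposition}

The model is Isserlis' formula \cite{Isserlis}, which gives $S_k=(2k-1)\,n\,S_{k-1}$ for independent standard Gaussian variables. In place of independence we combine \eqref{zero} with symmetry, as in the textbook computation of $\E[\varepsilon_1\varepsilon_2]=-1/(n-1)$. The individual mixed moments are known in terms of Krawtchouk polynomials (see for instance \cite[Section 2]{LMRR}), but we shall not need their values.

\subsection{Proof of Proposition \ref{rec}}

Fix $i_1,\dots,i_{2k-1}$, let $I$ be the set of their values, and write $W=\varepsilon_{i_1}\cdots\varepsilon_{i_{2k-1}}$. The $n$ numbers $m_j=\E[W\varepsilon_j]$ add up to zero by \eqref{zero}. Those with $j\notin I$ are all equal, because swapping two coordinates outside $I$ changes neither $W$ nor the law of $\varepsilon$. Hence, an empty sum being zero,
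$$\sum_{j\notin I}|m_j|=\Big|\sum_{j\notin I}m_j\Big|=\Big|\sum_{j\in I}m_j\Big|\leq\sum_{j\in I}|m_j|.$$
Since $\varepsilon_{i_r}^2=1$, it follows that
$$\sum_{j=1}^n|m_j|\leq 2\sum_{j\in I}|m_j|\leq 2\sum_{r=1}^{2k-1}|m_{i_r}|=2\sum_{r=1}^{2k-1}\Big|\E\prod_{s\neq r}\varepsilon_{i_s}\Big|.$$
Now sum over $i_1,\dots,i_{2k-1}$. The left-hand side becomes $S_k$. Each of the $2k-1$ terms of the last sum becomes $nS_{k-1}$, since it involves $2k-2$ of the indices and leaves $i_r$ free. Thus $S_k\leq 2(2k-1)nS_{k-1}\leq 4nk\,S_{k-1}$, and induction gives $S_k\leq(4n)^k\,k!$. \qed

\section{Proof of Theorem \ref{main}}

Expanding $Z^k$ and applying Proposition \ref{rec}, we get
$$|\E[Z^k]|\leq M^kS_k\leq(4nM)^k\,k!\qquad(k\geq0).$$
As $Z$ takes finitely many values, the exponential series can be integrated term by term:
$$\E\big[e^{Z/(8nM)}\big]=\sum_{k\geq0}\frac{\E[Z^k]}{(8nM)^k\,k!}\leq\sum_{k\geq0}2^{-k}=2.$$
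Markov's inequality yields $\P(Z\geq8nMx)\leq2e^{-x}$. The second assertion follows because $\log n\geq0$. \qed

\begin{thebibliography}{99}

\bibitem{Adamczak} R. Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015. arXiv:1409.8457.

\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{Dumbgen} L. D\"umbgen. Symmetrization and decoupling of combinatorial random elements. \emph{Statist. Probab. Lett.} 39:355--361, 1998.

\bibitem{Efron} B. Efron. Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.} 7:1--26, 1979.

\bibitem{Fisher} R. A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, 1935.

\bibitem{HW} D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. \emph{Ann. Math. Statist.} 42:1079--1083, 1971.

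\bibitem{HRB} P. Hodara and P. Reynaud-Bouret. Exponential inequality for chaos based on sampling without replacement. arXiv:1808.09184, 2018.

\bibitem{Isserlis} L. Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika} 12:134--139, 1918.

\bibitem{Khintchine} A. Khintchine. \"Uber dyadische Br\"uche. \emph{Math. Z.} 18:109--116, 1923.

\bibitem{KBW} I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.} 50:225--251, 2022. arXiv:2003.13208.

\bibitem{LMRR} H. Larsen, T. Mittal, S. Richelson and S. Roy. Low soundness linearity testing on the half-slice. arXiv:2605.26450, 2026.

\bibitem{SS} H. Sambale and A. Sinulis. Concentration inequalities on the multislice and for sampling without replacement. \emph{J. Theoret. Probab.} 35, 2022. arXiv:2010.16289.

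\bibitem{ZXDH} M. Zou, J. Xu, P. Ding and F. Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018, 2026.

\end{thebibliography}

\end{document}
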